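# Rational Quadratic Kernels are Provably Competitive for Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batlle, Darcy, Hosseini and Owhadi approximate an operator $\mathcal G^\dagger$ by $\chi\circ\bar f\circ\phi$, where $\phi$ takes $n$ linear measurements, $\bar f$ is a kernel interpolant and $\chi$ is an optimal recovery map. Their convergence theorem requires an infinitely differentiable operator, pointwise measurements, and training inputs that are exactly recoverable from their measurements. We remove all three requirements by using the rational quadratic kernel with exponent $n/2-1$. For every weak-to-norm continuous operator, the limiting worst-case error is at most twice that of the best possible map between the same encoder and decoder. The factor two and the continuity assumption are both sharp. With a polynomial drift, the interpolant also converges faster than every power of the sample size under the original assumptions. The proofs rest on a maximum principle that gives Lebesgue constants $1+\varepsilon$ in every dimension $n\ge3$. For Matérn kernels the factor is instead at least $1.3^n/24$, even on uniform grids.

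## 1. Introduction

Kernel regression has become a standard baseline for learning maps between function spaces, largely through the work of Batlle, Darcy, Hosseini and Owhadi [1]. Their main theorem [1, Thms. 1.1 and 3.4] shows that the method converges uniformly on a ball of inputs. It assumes that the operator has bounded derivatives of all orders and that no training input has a component invisible to the sensors [1, Condition 3.2]. The conclusions of [1] ask for the removal of this condition, predict that a special kernel will be needed, and ask for an extension to general measurements.

We answer these questions. The difficulty is that invisible components perturb the training outputs, with no reason to cancel. The perturbations typically decay algebraically in the number $n$ of sensors, while interpolation in $\mathbb R^n$ can amplify them exponentially. We identify a standard kernel for which the amplification factor tends to one.

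Subsections 1.1–1.3 describe the problem, an example and the method. The main result is stated in Subsection 1.4, followed by our contributions in Subsection 1.5 and related work in Subsection 1.6.

### 1.1. The operator learning problem

Let $\mathcal U,\mathcal V$ be separable Hilbert spaces with norms $\|\cdot\|_Q,\|\cdot\|_K$, with $\mathcal U$ infinite-dimensional. Write $B_R$ for the closed ball of radius $R$ in $\mathcal U$, and let $\mathcal G^\dagger:B_R\to\mathcal V$. Let $\phi:\mathcal U\to\mathbb R^n$ and $\varphi:\mathcal V\to\mathbb R^m$ be bounded linear surjections, with $n\ge3$.

**Problem 1.** Given $U_i=\phi(u_i)$ and $V_i=\varphi(\mathcal G^\dagger(u_i))$ for $u_1,\dots,u_N\in B_R$, approximate $\mathcal G^\dagger$ uniformly on $B_R$.

Let $\psi,\chi$ be the minimum norm right inverses of $\phi,\varphi$. Then $P=P_n=\psi\circ\phi$ and $\Pi=\Pi_m=\chi\circ\varphi$ are orthogonal projections. As in [1, §3.2], we multiply the measurements by invertible matrices so that
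$$|\phi(u)|=\|Pu\|_Q/R,\qquad |\varphi(v)|=\|\Pi v\|_K.$$
In particular, $\phi(B_R)$ is the closed Euclidean unit ball $\mathbb B$. For $g:\mathbb B\to\mathbb R^m$ define
$$\mathcal E(g)=\sup_{u\in B_R}\|\mathcal G^\dagger(u)-\chi\circ g\circ\phi(u)\|_K,\qquad \mathcal E^*_{n,m}=\inf_g\mathcal E(g).$$
The infimum is over all maps, including every neural network. We also write $f^\dagger=\varphi\circ\mathcal G^\dagger\circ\psi$ and $M=\sup_{B_R}\|\mathcal G^\dagger\|_K$. In this notation, Condition 3.2 of [1] reads $u_i=Pu_i$.

### 1.2. Running example

Consider the Darcy problem $-\operatorname{div}(e^u\nabla v)=w$ on $\Omega=(0,1)^2$, with zero boundary values and a fixed source $w\in L^2(\Omega)$. Take $\mathcal U=H^3(\Omega)$, $\mathcal V=H^1_0(\Omega)$ and $\mathcal G^\dagger:u\mapsto v$.

The condition $u_i=Pu_i$ confines all training coefficients to an $n$-dimensional space determined by the sensors. Our results need only the energy estimate $\|v-v'\|_{H^1_0}\le C_R\|u-u'\|_{L^\infty}$ and the compactness of $H^3\subset L^\infty$. They therefore also apply when $e^u$ is clipped between two positive constants.

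### 1.3. The proposed solution

We keep the form $\bar{\mathcal G}=\chi\circ\bar f\circ\phi$ and choose the rational quadratic kernel
$$S(x,x')=\big(1+|x-x'|^2/\ell^2\big)^{1-n/2}.\tag{1.1}$$
Its exponent makes it a smoothed Newtonian potential. Write $\mathbf S=(S(U_i,U_j))_{i,j}$ and let $\gamma_1,\dots,\gamma_N\ge0$ be nuggets. Each component $f$ of $\bar f$ is obtained from the corresponding component $y\in\mathbb R^N$ of the outputs by
$$f(x)=S(x,\mathbf U)\big(\mathbf S+\operatorname{diag}(\gamma_j)\big)^{-1}y.\tag{1.2}$$
With zero nuggets this is the interpolation formula of [1], and we denote the result by $\mathcal Iy$.

We also consider the usual interpolant with polynomial drift, known as universal kriging. Writing $\mathcal P_k$ for the polynomials of degree at most $k$, it is
$$\mathcal I_ky=p+\mathcal I(y-p(\mathbf U)),\qquad p=\operatorname*{arg\,min}_{q\in\mathcal P_k}\ (y-q(\mathbf U))^T\mathbf S^{-1}(y-q(\mathbf U)).\tag{1.3}$$

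We call the $U_i$ *nodes* and write $h=\max_{x\in\mathbb B}\min_i|x-U_i|$ for their fill distance. A sequence of training sets with $N\to\infty$ is *quasi-uniform* if $|U_i-U_j|\ge h/\varrho$ for $i\ne j$, with $\varrho\ge1$ independent of $N$. For such data we take
$$\ell^{\,n-2}=N^{-1+1/(2n)},\qquad k=\lfloor N^{1/(40n^2)}\rfloor.\tag{1.4}$$
These choices require no knowledge of $\mathcal G^\dagger$ or $\varrho$.

### 1.4. Convergence guarantee

**Theorem 1.1 (Condensed version of Theorem 3.3).** *Assume the following.*

- **(A1)** *(Continuity of the operator) $\mathcal G^\dagger$ maps weakly convergent sequences in $B_R$ to norm convergent sequences.*
- **(A2)** *(Completeness of the measurements) $P_n\to I$ and $\Pi_m\to I$ strongly.*
- **(A3)** *(Space-filling data) For each $n$, the training sets are quasi-uniform.*

*Let $\bar f_N$ be given by $\mathcal I$ or $\mathcal I_k$ with the parameters (1.4). Then*
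$$\limsup_{N\to\infty}\mathcal E(\bar f_N)\le2\,\mathcal E^*_{n,m}\quad\text{for all }n\ge3,\ m\ge1,\qquad\text{and}\qquad\lim_{n,m\to\infty}\mathcal E^*_{n,m}=0.$$

The hypotheses of [1] imply (A1) and (A2), as we check in Section 3. Any data with $h\to0$ satisfy (A3) after passing to a maximal $h$-separated subset. Alternatively, all the data can be kept by using explicit nuggets.

### 1.5. Summary of contributions

1. **Convergence under a necessary and sufficient assumption.** Theorem 3.3 needs no derivatives of $\mathcal G^\dagger$, no condition $u_i=Pu_i$ and no pointwise structure. It holds in the full output norm, whereas [1] uses a weaker one. Proposition 3.4 shows that neither (A1) nor the factor two can be improved.

2. **A faster rate under the original assumptions.** For the kernels in the convergence theorem of [1], the bound on $f^\dagger-\bar f$ is a fixed power of $h$. For $\mathcal I_k$ this error is $O(h^r)$ for every $r$.

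3. **Bounds that are explicit in the dimension.** Theorem 3.2 has constants independent of $n$ and $m$. The iterated limit can then be replaced by any joint limit with $n^{7/2}h\to0$. For Lipschitz operators, the resulting rate is minimax up to a power of $\log\log N$.

4. **The kernel matters.** The kernel (1.1) is outside the Sobolev class used in [1]. Theorem 3.6 shows that Condition 3.2 cannot be dropped for that whole class: Matérn interpolation can diverge for a linear operator sampled on uniform grids.

### 1.6. Review of relevant literature

**Kernel operator learning.** The closest works after [1] are [2, 3]. Kempf [2] avoids Condition 3.2 by assuming that $\varphi\circ\mathcal G^\dagger$ is exactly a function of $\phi(u)$ on the model class. This excludes the perturbations studied here. Weihs, Liao, Sun and Schaeffer [3] allow general measurements and inconsistent data. Their bound contains an additional consistency term, arising from the kernel smoother applied to the residuals $V_i-f^\dagger(U_i)$, and their rates assume that $f^\dagger$ belongs to the reproducing kernel Hilbert space (RKHS). Our maximum principle bounds that smoother by $1+\varepsilon$ in the uniform norm. Statistical analyses are given in [4], through limiting kernels, and in [5], for analytic operators.

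**Lebesgue constants.** The link between bounded Lebesgue constants and convergence outside the RKHS is discussed in [6, 7]. Hangelbroek, Narcowich and Ward [8] bound these constants for Sobolev kernels and quasi-uniform nodes on compact manifolds. Their bounds depend on the manifold, while our application requires control as the dimension grows.

**Potential theory and spiky kernels.** Our proof is inspired by the "crushed ice" problem [9, 10], in which many small obstacles act as an absorption term in an elliptic equation. The observation that a narrow peak of a kernel acts as a ridge penalty appears in work on benign overfitting [11, 12]. We use these ideas but none of those results.

**Optimal recovery and data complexity.** The factor two between a diameter and a radius of information is classical [13], as is the fact that nearest neighbor rules obey a maximum principle. What is new is that the kernel estimators (1.2) and (1.3) obey an approximate one. Logarithmic rates are known to be unavoidable for general classes of Lipschitz or $C^k$ operators [14].

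### 1.7. Outline of the article

Section 2 proves the maximum principle and selects the hyperparameters. Section 3 derives the error bounds, the convergence theorem and the Matérn counterexample. Section 4 discusses limitations, and Appendix A estimates a lattice sum.

## 2. A maximum principle for the rational quadratic kernel

In this section the data $y\in\mathbb R^N$ are scalar, $0<\varepsilon\le1$, and $B(x,r)$ denotes a closed Euclidean ball.

**Definition 2.1.** A linear scheme $y\mapsto f$ is *$\varepsilon$-local* if, for every $x\in\mathbb B$, the ball $B(x,\varepsilon)$ contains a node and
$$f(x)\le\max\{y_j:|U_j-x|\le\varepsilon\}+\varepsilon|y|_\infty\qquad\text{for all }y.\tag{2.1}$$

Applying (2.1) to $\pm y$ gives $\sup_{\mathbb B}|f|\le(1+\varepsilon)|y|_\infty$.

Give the node $U_j$ the mass $w_j=1/(1+\gamma_j)\in(0,1]$, and write $\mu(x,r)$ for the total mass in $B(x,r)$.

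**Condition 2.2.** There are $L\ge\ell$, $A>0$ and $\theta\in(0,1]$ such that the following hold, with $\beta=A\ell^{n-2}$ and $\eta=n^2\beta L$.

- **(a)** If $x\in\mathbb B$, $U_i$ is any node nearest to $x$, and $r\ge0$, then the nodes $U_j\in B(x,r)$ with $j\ne i$ have total mass at most $A(\ell^2+r^2)^{n/2}$.
- **(b)** $\mu(x,r)\le Ar^n$ for all $x\in\mathbb R^n$ and $r\ge L$.
- **(c)** $\mu(x,L)\ge\theta AL^n$ whenever $|x|\le1-L$.
- **(d)** $\theta\beta\ge(16/\varepsilon)^4$ and $\eta\le\varepsilon/30$.

Note that (d) implies $L\le\varepsilon^5/(30\cdot16^4n^2)$. By (b), the total mass $\mu(0,1)$ is at most $A$.

**Theorem 2.3.** *Under Condition 2.2, the matrix in (1.2) is invertible and the scheme (1.2) is $\varepsilon$-local.*

*Proof.* Let $d\in\mathbb R^N$ be arbitrary, and set
$$f=\sum_jw_jd_jS(\cdot,U_j),\qquad y_i=f(U_i)+\gamma_iw_id_i.$$
We compare $f$ with $b=\sum_jw_jd_j\Phi(\cdot-U_j)$, where $\Phi$ is the potential of a uniformly charged ball:
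$$\Phi(x)=\begin{cases}(\ell/L)^{n-2}\Big(\dfrac n2-\dfrac{(n-2)|x|^2}{2L^2}\Big),&|x|\le L,\\[2mm](\ell/|x|)^{n-2},&|x|>L.\end{cases}$$
The function $b$ is $C^{1,1}$ and vanishes at infinity. Almost everywhere, and as a distribution,
$$\Delta b(x)=-n(n-2)\ell^{n-2}L^{-n}\sum_{j:\,|x-U_j|\le L}w_jd_j.\tag{2.2}$$

*Step 1: comparison of $f$ and $b$.* For $x\in\mathbb R^n$ write $r_j=|x-U_j|$. Since $\mu(x,r)\le A\min(r,1)^n$ for $r\ge L$,
$$\sum_jw_j\max(r_j,L)^{1-n}=(n-1)\int_L^\infty\mu(x,r)r^{-n}\,dr\le nA.\tag{2.3}$$
We have $|\nabla\Phi(x)|\le(n-2)\ell^{n-2}\max(|x|,L)^{1-n}$. Hence $|\nabla b|\le\eta|d|_\infty/L$ on $\mathbb R^n$.

Now let $x\in\mathbb B$ and let $U_i$ be a nearest node. If $r_j>L$, the mean value theorem gives
$$0\le\Phi(x-U_j)-S(x,U_j)\le\tfrac n2\ell^nr_j^{-n}\le\tfrac n2L\ell^{n-2}r_j^{1-n}.$$
By (2.3), the $w_j$-weighted sum of these differences is at most $\eta/2$.

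For the nodes with $r_j\le L$, part (b) gives $\sum_{r_j\le L}w_j\Phi(x-U_j)\le\frac n2\beta L^2$. With $s_*^2=\ell^2+L^2$, part (a) gives
$$\sum_{j\ne i,\ r_j\le L}w_jS(x,U_j)\le(n-2)\ell^{n-2}\int_0^\infty A\min(s,s_*)^ns^{1-n}\,ds=\tfrac n2\beta s_*^2\le n\beta L^2.$$
Since $\frac32n\beta L^2\le\eta/2$, we conclude that
$$|f(x)-b(x)-\lambda d_i|\le\eta|d|_\infty,\qquad\lambda:=w_iS(x,U_i)\mathbf 1_{r_i\le L}\in[0,1].\tag{2.4}$$
At $x=U_i$ we have $\lambda+\gamma_iw_i=1$, so $|y_i-b(U_i)-d_i|\le\eta|d|_\infty$. Together with the gradient bound, this yields
$$|d_j-y_j+b(x)|\le2\eta|d|_\infty\qquad\text{whenever }x\in\mathbb R^n,\ |x-U_j|\le L.\tag{2.5}$$

*Step 2: a global bound.* Suppose $d\ne0$. The set $\{b>|y|_\infty+2\eta|d|_\infty\}$ is open and bounded. At each of its points, every $d_j$ occurring in (2.2) is negative by (2.5). Thus $b$ is subharmonic on this set, and the maximum principle shows that the set is empty.

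The same argument applies to $-b$, so $|b|\le|y|_\infty+2\eta|d|_\infty$. Then (2.5) gives $|d|_\infty\le2|y|_\infty+4\eta|d|_\infty$. Therefore
$$|d|_\infty\le3|y|_\infty,\qquad\sup_{\mathbb R^n}|b|\le(1+6\eta)|y|_\infty.\tag{2.6}$$
In particular $d\mapsto y$ is injective, which proves invertibility. From now on we normalize $|y|_\infty=1$.

*Step 3: a barrier.* Fix $x_0\in\mathbb B$ and set
$$r_0=\frac\varepsilon8,\qquad\sigma=\frac{\varepsilon r_0}{12n},\qquad a=\frac{3n}{r_0},\qquad z=(1-r_0-L)x_0.$$
Then $L\le\sigma/2$ and $B(z,r_0)\subset B(0,1-L)$. By (c) at $z$, the ball $B(x_0,\varepsilon)$ contains a node. Let $y^*$ be the largest $y_j$ with $U_j$ in that ball.

Define $\Psi(x)=\int_0^{|x-z|}g(s)\,ds$, where
$$g(s)=a(s-r_0+\sigma)_+/\sigma\quad(s\le r_0),\qquad g(s)=a(r_0/s)^{n-1}\quad(s\ge r_0).$$
This function is nonnegative, $C^{1,1}$, and harmonic outside $B(z,r_0)$. It satisfies
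$$\Delta\Psi\le\frac a\sigma+\frac{(n-1)a}{r_0-\sigma}\le\frac{2a}\sigma=\frac{4608\,n^2}{\varepsilon^3}\qquad\text{in }B(z,r_0).$$
Moreover, $\Psi(x_0)\le a(\sigma/2+L)\le\varepsilon/4$, while on $\partial B(z,3r_0)$
$$\Psi\ge\frac{ar_0}{n-2}(1-3^{2-n})\ge2.$$

*Step 4: localization.* Let $H=b-\Psi-y^*-6\eta-\varepsilon/4$. By (2.6), $H<0$ on $\partial B(z,3r_0)$.

Suppose that $x\in B(z,3r_0)$ and $H(x)>0$. Every node within $L$ of $x$ is within $4r_0+2L\le\varepsilon$ of $x_0$. For such a node, (2.5) and (2.6) give
$$d_j\le y^*-b(x)+6\eta<-\varepsilon/4.$$
Hence the right side of (2.2) is nonnegative at $x$. If also $x\in B(z,r_0)$, then by (c) and (d) it is at least
$$\frac\varepsilon4n(n-2)\theta\beta\ge\frac{16^4n^2}{12\,\varepsilon^3}>\frac{4608\,n^2}{\varepsilon^3}.$$
So $H$ is subharmonic on the open set $\{H>0\}\cap B(z,3r_0)$ and vanishes on its boundary. This set must be empty, and therefore $b(x_0)\le y^*+\varepsilon/2+6\eta$.

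Finally, apply (2.4) at $x_0$. If $\lambda>0$, then $|x_0-U_i|\le L$, so $y_i\le y^*$ and (2.5) applies. In all cases,
$$f(x_0)\le(1-\lambda)b(x_0)+\lambda y_i+9\eta\le y^*+\varepsilon/2+15\eta\le y^*+\varepsilon.\qquad\square$$

### 2.1. Choice of the lengthscale and nuggets

We verify Condition 2.2 in four settings. In each, the hyperparameters are independent of the outputs.

**Proposition 2.4.** *There are absolute constants $c,C>0$ such that (1.2) is $\varepsilon$-local in each of the following cases.*

1. *(Quasi-uniform data) The nuggets vanish, $\ell$ is given by (1.4), $N$ is large in terms of $n$ and $\varrho$, and $\varepsilon=C_{n,\varrho}N^{-1/(8n)}$.*
2. *(Arbitrary data) We have $h\le c\,\varepsilon^5n^{-7/2}$, and $\ell,\gamma_j$ are given by (2.7) and (2.8) with $\kappa=1$.*
3. *(Random data) The nodes are i.i.d., with density in $[1/\varrho,\varrho]$ relative to the uniform distribution on $\mathbb B$, and $N\ge(n\varrho/\varepsilon)^{Cn}$. We use (2.7) with $\kappa=1/(4\varrho^2)$ and the single nugget $\gamma=6\varrho N/A-1$. The conclusion then holds with probability at least $1-1/N$.*
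4. *(Arbitrary data without nuggets) We have $n\ge C\log(n/\varepsilon)$ and $h\le(\varepsilon/n)^{10}$. We interpolate with $\ell=(\varepsilon/n)^9$ on a suitable subset of the nodes.*

*Proof.* *Case 1.* Take $L=h$, $A=(4\varrho/h)^n$ and $\theta=(4\varrho)^{-n}$. A ball of radius $r<h/(2\varrho)$ contains at most one node. A ball of any larger radius contains at most $(1+2\varrho r/h)^n\le Ar^n$ nodes, by comparing volumes. This proves (a) and (b). Part (c) follows from the definition of $h$.

Since $h^{-n}\le N\le A$, we have, with constants depending on $n$ and $\varrho$,
$$L\asymp N^{-1/n},\qquad\beta\asymp N^{1/(2n)},\qquad\eta\asymp N^{-1/(2n)},\qquad(\ell/L)^{n-2}\asymp N^{-3/(2n)}.$$
So for large $N$ we have $\ell\le L$, and (d) holds with $\varepsilon=16(\theta\beta)^{-1/4}\asymp N^{-1/(8n)}$.

*Cases 2 and 3.* For $\kappa\in(0,1]$ put
$$\theta=\frac\kappa{12},\qquad\beta=\frac{(16/\varepsilon)^4}\theta,\qquad\ell=L=\frac\varepsilon{30n^2\beta},\qquad A=\beta\ell^{2-n}.\tag{2.7}$$
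Then (d) holds. Tile $\mathbb R^n$ by half-open cubes of diameter $\ell/n$. Let $v$ be the volume of one cube divided by that of $\mathbb B$, and set $w_*=Av/3$. Since $v\le\ell^n$, we have $w_*\le\beta\ell^2\le1$.

Suppose that every cube has mass at most $w_*$ and that every cube inside $\mathbb B$ has mass at least $\kappa w_*$. Counting cubes gives
$$\mu(x,r)\le\tfrac A3(r+\ell/n)^n\le A\max(r,\ell)^n,$$
and, for $|x|\le1-\ell$,
$$\mu(x,\ell)\ge\tfrac{\kappa A}3(\ell-\ell/n)^n\ge\theta A\ell^n.$$
These imply (a)–(c), so it remains to check the masses of the cubes.

In case 2, let $N_j$ be the number of nodes in the cube containing $U_j$, and set
$$\gamma_j=N_j/w_*-1.\tag{2.8}$$
Every occupied cube then has mass $w_*$. With $c=2^{-26}$, the fill distance is less than half the side length $\ell n^{-3/2}$. Hence every cube inside $\mathbb B$ is occupied.

In case 3, each node has mass $w_*/(2\varrho Nv)$. We need at most $2\varrho Nv$ nodes in every cube, and at least $Nv/(2\varrho)$ in every cube inside $\mathbb B$. At most $3/v$ cubes meet $\mathbb B$. By the Chernoff bounds, the failure probability is at most $6v^{-1}e^{-Nv/(8\varrho)}$. Since $v\ge(\ell n^{-3/2}/2)^n$, a large enough $C$ makes this at most $1/N$ and ensures $\gamma\ge0$.

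*Case 4.* Put $J=n/\varepsilon$, $L=n\ell$ and $N_0=\lceil J^5\ell^{2-n}\rceil$. Let $\mathbb P$ be the uniform distribution on $\mathbb B$.

Balls in $\mathbb R^n$ have VC dimension $n+1$. The relative Vapnik–Chervonenkis inequalities [15, Thm. 5.1] therefore provide $N_0$ points of $\mathbb B$ such that every ball $B$ contains between $\frac12N_0\mathbb P(B)-T$ and $2N_0\mathbb P(B)+T$ of them, with $T=O(n\log N_0)$. We may take $T=C_0n^2\log J$ for an absolute $C_0\ge1$. For large $C$, the assumption $n\ge C\log J$ gives
$$J^{-13}\le N_0\ell^n\le2J^{-13},\qquad N_0L^n\ge N_0(5\ell^2/4)^{n/2}\ge108T.\tag{2.9}$$

Move each point to a nearest node, a displacement of at most $\ell/n$. For $r\ge\ell/2$, a ball of radius $r$ now contains at most
$$2N_0(r+\ell/n)^n+T\le15N_0r^n+T$$
moved points, counted with multiplicity. Retain a maximal $\ell$-separated subset of the moved points. The last bound and (2.9) give (a) and (b) with $A=16N_0$. For $r<\ell/2$, part (a) follows from separation.

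Let $|x|\le1-L$. Since $(1-2/n)^n\ge1/27$, the ball $B(x,L-2\ell)$ contains at least $N_0L^n/54-T\ge N_0L^n/108$ original points. After moving, each is within $\ell$ of a retained node in $B(x,L)$. A ball of radius $\ell$ contains at most $2T$ moved points. Hence (c) holds with $\theta=1/(3456T)$.

Finally, $16J^5\le\beta\le32J^5$. Thus $\theta\beta\ge n^2\varepsilon^{-4}/(216C_0)$ and $\eta\le32\varepsilon/n$. Since $n\ge C$, part (d) holds for large $C$. $\square$

### 2.2. Adding a polynomial drift

The scheme $\mathcal I_k$ reproduces $\mathcal P_k$. We show that it also retains the maximum principle.

**Proposition 2.5.** *For quasi-uniform data, the parameters (1.4) and large $N$, the scheme $\mathcal I_k$ is well defined and $\varepsilon_N$-local, with $\varepsilon_N=C_{n,\varrho}N^{-1/(40n)}$.*

*Proof.* Constants may depend on $n$ and $\varrho$, and $\|q\|_\infty$ is the supremum over $\mathbb B$. We use the parameters of case 1 above. Kellogg's inequality [16] states that $|\nabla q|\le k^2\|q\|_\infty$ on $\mathbb B$ for $q\in\mathcal P_k$.

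It follows that $|q|\ge\|q\|_\infty/2$ on the part of $\mathbb B$ within $1/(2k^2)$ of a maximum point of $|q|$. Since $hk^2\to0$, this region contains at least $cNk^{-2n}$ nodes. By separation, the row sums of $\mathbf S$, and hence its eigenvalues, are at most
$$1+\ell^{n-2}\max_i\sum_{j\ne i}|U_i-U_j|^{2-n}\le CN\ell^{n-2}.$$
The matrix $\mathbf S$ is positive definite, so
$$q(\mathbf U)^T\mathbf S^{-1}q(\mathbf U)\ge c\,k^{-2n}\ell^{2-n}\|q\|_\infty^2.\tag{2.10}$$
In particular, the minimizer $p$ in (1.3) is unique.

Next let $|y|_\infty\le1$ and $d=\mathbf S^{-1}y$, and let $b$ be as in the proof of Theorem 2.3. Extend $q$ from $\mathbb B$ to a $C^2$ function $\tilde q$ supported in $2\mathbb B$, with
$$\|\tilde q\|_{C^2}\le C\|q\|_{C^2(\mathbb B)}\le Ck^4\|q\|_\infty.$$
Let $q_j$ be the average of $\tilde q$ over $B(U_j,L)$. Testing (2.2) against $\tilde q$ gives
$$n(n-2)|\mathbb B|\,\ell^{n-2}\sum_jd_jq_j=-\int b\,\Delta\tilde q.$$
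We have $|q_j-q(U_j)|\le CL\|\tilde q\|_{C^2}$ and $NL\le AL\le\ell^{2-n}$. With (2.6), this yields
$$|q(\mathbf U)^T\mathbf S^{-1}y|\le Ck^4\ell^{2-n}\|q\|_\infty.\tag{2.11}$$

The normal equations for (1.3) imply $p(\mathbf U)^T\mathbf S^{-1}p(\mathbf U)=p(\mathbf U)^T\mathbf S^{-1}y$. By (2.10) and (2.11), $\|p\|_\infty\le Ck^{2n+4}$.

Now apply (2.1) for $\mathcal I$, with $\varepsilon=CN^{-1/(8n)}$, to the data $\pm p(\mathbf U)$. Since $2n+6\le4n$,
$$\|\mathcal I_ky-\mathcal Iy\|_\infty=\|p-\mathcal Ip(\mathbf U)\|_\infty\le\varepsilon(k^2+1)\|p\|_\infty\le CN^{-1/(8n)}k^{4n}\le CN^{-1/(40n)}.$$
Combining this with (2.1) for $\mathcal I$ proves the claim. $\square$

## 3. Convergence and error analysis

We first transfer the scalar maximum principle to operators.

**Proposition 3.1.** *Let $\bar f$ be obtained from an $\varepsilon$-local scheme. For any norm $\|\cdot\|$ on $\mathcal V$ and any $u\in B_R$,*
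$$\|\mathcal G^\dagger(u)-\bar{\mathcal G}(u)\|\le\max_{j:\,|U_j-\phi(u)|\le\varepsilon}\|\mathcal G^\dagger(u)-\Pi\mathcal G^\dagger(u_j)\|+\varepsilon\max_j\|\Pi\mathcal G^\dagger(u_j)\|.$$

*Proof.* Let $\Lambda$ be a linear functional of norm one for $\|\cdot\|$. By linearity, $\Lambda\bar{\mathcal G}(u)$ is the value at $\phi(u)$ of the scheme applied to $y_j=\Lambda\Pi\mathcal G^\dagger(u_j)$. Apply (2.1), subtract $\Lambda\mathcal G^\dagger(u)$, and take the supremum over $\Lambda$. $\square$

The same duality shows that vector data of Euclidean norm at most $\sigma$ produce a function of norm at most $(1+\varepsilon)\sigma$ on $\mathbb B$.

We now specialize to the *Sobolev setting* of [1]. Here $\Omega$ and $D$ are bounded Lipschitz domains of dimensions $d_\Omega$ and $d_D$. The spaces embed continuously as $\mathcal U\subset H^s(\Omega)$ and $\mathcal V\subset H^t(D)$, with $s>d_\Omega/2$ and $t>d_D/2$. The measurements are point values on sets with small fill distances $h_X,h_Y$. For $0<s'<s$ and $0<t'<t$, the sampling inequality [17, Thm. 4.1] and interpolation of Sobolev norms give
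$$\|u-Pu\|_{H^{s'}}\le Ch_X^{s-s'}\|u\|_Q,\qquad\|v-\Pi v\|_{H^{t'}}\le Ch_Y^{t-t'}\|v\|_K.\tag{3.1}$$

In [1], $\mathcal G^\dagger$ is continuous from $H^{s'}$ to $\mathcal V$. This implies (A1), because $H^s\subset H^{s'}$ is compact. If $h_X\to0$, then (3.1) shows that the bounded sequence $u-P_nu$ tends weakly to zero. Hence $\|u-P_nu\|_Q^2=\langle u-P_nu,u\rangle_Q\to0$. The same argument applies to $\Pi_m$, which gives (A2).

**Theorem 3.2.** *In the Sobolev setting, suppose that $\|\mathcal G^\dagger(u)-\mathcal G^\dagger(u')\|_K\le\omega(\|u-u'\|_{H^{s'}})$ on $B_R$, with $\omega$ nondecreasing. In every case of Propositions 2.4 and 2.5,*
$$\sup_{u\in B_R}\|\mathcal G^\dagger(u)-\bar{\mathcal G}(u)\|_{H^{t'}}\le C\,\omega\big(CR(h_X^{s-s'}+\varepsilon)\big)+CM\big(h_Y^{t-t'}+\varepsilon\big),\tag{3.2}$$
*with $C$ independent of $n,m,N$ and $\mathcal G^\dagger$. For arbitrary training inputs, case 2 permits $\varepsilon=(2^{26}n^{7/2}h)^{1/5}$ whenever this is at most one.*

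*Proof.* If $|U_j-\phi(u)|\le\varepsilon$, then $\|P(u-u_j)\|_Q\le R\varepsilon$. By (3.1), $\|u-u_j\|_{H^{s'}}\le CR(h_X^{s-s'}+\varepsilon)$. Also by (3.1), $\|(I-\Pi)\mathcal G^\dagger(u_j)\|_{H^{t'}}\le CMh_Y^{t-t'}$. Insert both bounds into Proposition 3.1. $\square$

In comparison with [1, Thm. 3.3], the factor $\sqrt m$, the sampling constant of an $n$-dimensional domain and the RKHS norm of $f^\dagger$ have all disappeared.

### 3.1. Convergence theorem

We return to general spaces and measurements.

**Theorem 3.3.** *Suppose that (A1) holds.*

1. *Fix $n$ and $m$. Use either $\mathcal I$ or $\mathcal I_k$ with (1.4) on quasi-uniform data, or case 2 of Proposition 2.4 with $\varepsilon=(2^{26}n^{7/2}h)^{1/5}$ on any data with $h\to0$. Then*
$$\limsup_{N\to\infty}\mathcal E(\bar f_N)\le2\,\mathcal E^*_{n,m}.$$
2. *If (A2) holds, then $\mathcal E^*_{n,m}\to0$ as $n,m\to\infty$. Moreover, the estimator of case 2 satisfies $\mathcal E(\bar f)\to0$ along every sequence with $n,m\to\infty$ and $n^{7/2}h\to0$.*
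3. *For $\mathcal I_k$ on quasi-uniform data and large $N$,*
$$\mathcal E(\bar f_N)\le(2+\varepsilon_N)\inf_{g\in(\mathcal P_k)^m}\mathcal E(g).$$
*If, as in [1], $u_i=Pu_i$ and all Fréchet derivatives of $\mathcal G^\dagger$ are bounded on $B_R$, then for fixed $n,m$ we have $\sup_{\mathbb B}|f^\dagger-\bar f_N|=O(N^{-r})$ for every $r>0$.*

*Proof.* The ball $B_R$ is compact and metrizable in the weak topology. Thus (A1) is weak-to-norm continuity, and $M<\infty$. Define
$$\delta_{n,m}(\varepsilon)=\sup\big\{\|\mathcal G^\dagger(u)-\Pi\mathcal G^\dagger(u')\|_K:\ u,u'\in B_R,\ |\phi(u-u')|\le\varepsilon\big\}.$$
For any $\varepsilon$-local scheme, Proposition 3.1 gives
$$\mathcal E(\bar f)\le\delta_{n,m}(\varepsilon)+\varepsilon M.\tag{3.3}$$

*Part 1.* Passing to weakly convergent subsequences of maximizing pairs shows that $\delta_{n,m}(\varepsilon)\to\delta_{n,m}(0)$ as $\varepsilon\to0$. If $\phi(u)=\phi(u')=U$, then for any $g$,
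$$\mathcal G^\dagger(u)-\Pi\mathcal G^\dagger(u')=\big[\mathcal G^\dagger(u)-\chi g(U)\big]+\Pi\big[\chi g(U)-\mathcal G^\dagger(u')\big].$$
Hence $\delta_{n,m}(0)\le2\mathcal E^*_{n,m}$. The claim follows from (3.3) and Propositions 2.4 and 2.5.

*Part 2.* We have $\mathcal E^*_{n,m}\le\mathcal E(f^\dagger)\le\delta_{n,m}(0)$. By (3.3), it suffices to show that $\delta_{n,m}(\varepsilon)\to0$ along any sequence with $n,m\to\infty$ and $\varepsilon\to0$.

Let $(z_l,z_l')$ be maximizing pairs along such a sequence. For each $w\in\mathcal U$,
$$|\langle z_l-z_l',w\rangle_Q|\le R\varepsilon_l\|w\|_Q+2R\|w-P_{n_l}w\|_Q\to0.$$
So every subsequence has a further subsequence along which $z_l$ and $z_l'$ converge weakly to the same point $z$. By (A1) and (A2), both $\mathcal G^\dagger(z_l)$ and $\Pi_{m_l}\mathcal G^\dagger(z_l')$ then converge to $\mathcal G^\dagger(z)$.

*Part 3.* Let $g\in(\mathcal P_k)^m$. Polynomial reproduction and Proposition 2.5 give
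$$\sup_{\mathbb B}|\bar f_N-g|\le(1+\varepsilon_N)\max_j|V_j-g(U_j)|\le(1+\varepsilon_N)\mathcal E(g).$$
This proves the first claim.

Under the additional assumptions, $V_j=f^\dagger(U_j)$ and $f^\dagger\in C^\infty(\mathbb B)$. The first inequality above then gives $\sup_{\mathbb B}|f^\dagger-\bar f_N|\le(2+\varepsilon_N)\sup_{\mathbb B}|f^\dagger-g|$. By Jackson's theorem, the best approximation of a smooth function from $\mathcal P_k$ has error $O(k^{-r})$ for every $r$. Since $k$ grows like a positive power of $N$, the result follows. $\square$

**Proposition 3.4.** *No method for Problem 1 satisfies part 1 of Theorem 3.3, for all operators and all quasi-uniform data, with a constant smaller than two. Moreover, every uniform limit on $B_R$ of operators $\chi\circ g\circ\phi$ with continuous $g$ satisfies (A1).*

*Proof.* Choose unit vectors $e\in\ker\phi$ and $v_0\in\operatorname{ran}\chi$, and set $\mathcal G_\pm(u)=\pm R^{-2}\langle e,u\rangle_Q^2\,v_0$. Both operators satisfy (A1). The constant predictions $\pm v_0/2$ show that $\mathcal E^*_{n,m}\le1/2$ for each.

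Both operators vanish on the training inputs $u_i=\psi(U_i)$, whatever the nodes. A method therefore returns the same prediction for both, and its error at $Re$ is at least one for one of them. One sign occurs for infinitely many $N$, which proves the first claim.

For the second, each $\chi\circ g\circ\phi$ is weak-to-norm continuous, and uniform limits preserve continuity. $\square$

**Remark 3.5 (Rate in the sample size).** In Theorem 3.2, suppose that $\omega(r)\le Cr$ and $h_X\le Cn^{-1/d_\Omega}$, and put $\alpha=(s-s')/d_\Omega$. Take
$$n=\lfloor c_1\log N/\log\log N\rfloor,\qquad\varepsilon=n^{-\alpha},\qquad h_Y^{t-t'}\le\varepsilon.$$
There are sets of $N$ nodes with $h\le3N^{-1/n}\le3n^{-1/c_1}$. For small $c_1$ and large $N$, cases 2 and 4 apply to all such nodes, and case 3 applies to random nodes with fixed $\varrho$. The error (3.2) is then
$$O\big((\log N/\log\log N)^{-\alpha}\big).$$

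When $\mathcal U=H^s(\Omega)$, a standard bump argument (compare [14]) shows that no method beats $(\log N)^{-\alpha}$, even on smooth operators. Let $j=\lfloor\log_2N\rfloor+1$. Let $T$ project onto the first $j$ singular vectors of the embedding $H^s\subset H^{s'}$. Then $\sigma_j\|Tu\|_Q\le\|u\|_{H^{s'}}$, where $\sigma_j\asymp j^{-\alpha}$ is the $j$th singular value.

The set $T(B_R)$ contains $2^j>N$ points at mutual distance at least $R/2$. One of them, $w$, is at distance at least $R/4$ from every $Tu_i$. Fix $v_0\ne0$ in $\mathcal V$ and a smooth $\zeta$ with $\zeta(0)=1$ that vanishes on $[1,\infty)$. The two operators
$$u\mapsto\pm\sigma_j\,\zeta\big(16\|Tu-w\|_Q^2/R^2\big)\,v_0$$
vanish on the data and differ by $2\sigma_jv_0$ at $w$. Their Lipschitz constants in $H^{s'}$, and their derivatives of each order on $B_R$, are bounded independently of $N$.

### 3.2. The effect of the choice of kernel

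In this subsection only, $S$ is a Matérn kernel. Up to a constant factor, its Fourier transform is $\hat S(\xi)=(\kappa^2+|\xi|^2)^{-\nu-n/2}$. The parameters $\nu\ge1/2$ and $\kappa>0$ may depend on $n$ but, as in [1], not on $N$.

**Theorem 3.6.** *Let $\mathcal G^\dagger$ be linear, let $e\in\ker\phi$ be a unit vector, and let $\|\cdot\|$ be any norm on $\mathcal V$. There are training sets in $B_R$, with nodes $\tau(2\mathbb Z+1)^n\cap(1-\tau)\mathbb B$, for which Matérn interpolation satisfies*
$$\liminf_{\tau\to0}\|\mathcal G^\dagger(0)-\bar{\mathcal G}(0)\|\ge\frac{1.3^n}{24}\,R\,\|\Pi\mathcal G^\dagger e\|.$$

*Proof.* Let $\mathbb O=(2\mathbb Z+1)^n$, and define $\varsigma(l)=\prod_i\sqrt2\cos(\pi l_i/4)\in\{\pm1\}$ for $l\in\mathbb O$. Checking residues modulo $8$ gives
$$\prod_i\cos(\pi j_il_i/4)=2^{-n/2}\varsigma(j)\varsigma(l),\qquad j,l\in\mathbb O.\tag{3.4}$$
Computing Fourier coefficients over one period gives
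$$\sum_{l\in\mathbb O}\varsigma(l)\delta_{\tau l}=(2\sqrt2\,\tau)^{-n}\sum_{j\in\mathbb O}\varsigma(j)e^{i\pi j\cdot x/(4\tau)}.\tag{3.5}$$

Fix a smooth $\zeta$ supported in $\frac12\mathbb B$ with $0\le\zeta\le1=\zeta(0)$. Uniformly in $x$, as $|\xi|\to\infty$,
$$S*(\zeta e^{i\xi\cdot})(x)=\frac{e^{i\xi\cdot x}}{(2\pi)^n}\int\hat S(\xi+\xi')\hat\zeta(\xi')e^{i\xi'\cdot x}\,d\xi'=|\xi|^{-n-2\nu}e^{i\xi\cdot x}\big(\zeta(x)+O(|\xi|^{-1})\big).$$
Indeed, $|\xi|^{n+2\nu}\hat S(\xi+\xi')=1+O((1+|\xi'|)/|\xi|)$ for $|\xi'|\le|\xi|/2$. The remaining region is negligible because $\hat\zeta$ decays rapidly.

Define the absolutely convergent sums
$$Z_+=\sum_{j\in\mathbb O}|j|^{-n-2\nu},\qquad Z_-=\sum_{j\in\mathbb O}\varsigma(j)|j|^{-n-2\nu}.$$
Multiply (3.5) by $\zeta$ and convolve with $S$. We find that a scalar multiple $F$ of $\sum_l\varsigma(l)\zeta(\tau l)S(\cdot,\tau l)$ satisfies, uniformly in $x$,
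$$F(x)=\frac{2^{n/2}\zeta(x)}{Z_+}\sum_{j\in\mathbb O}\frac{\varsigma(j)}{|j|^{n+2\nu}}\prod_i\cos\frac{\pi j_ix_i}{4\tau}+O(\tau).$$
By (3.4) and Lemma A.1,
$$F(\tau l)=\varsigma(l)\zeta(\tau l)+O(\tau),\qquad\lim_{\tau\to0}F(0)=2^{n/2}\frac{Z_-}{Z_+}\ge\frac{1.3^n}{12}.$$

Set $u_i^\pm=\psi(U_i)\pm\frac R2F(U_i)e$, so that $\|u_i^\pm\|_Q^2/R^2=|U_i|^2+F(U_i)^2/4$. This is at most $1/2+O(\tau)$ if $|U_i|\le1/2$, and at most $(1-\tau)^2+O(\tau^2)$ otherwise. Both training sets therefore lie in $B_R$ for small $\tau$.

The function $F$ is a combination of kernel translates at the nodes, so it is its own interpolant. Hence the two predictions at $u=0$ differ by $RF(0)\,\Pi\mathcal G^\dagger e$. One of them errs by at least half the norm of this difference, and we choose that sign for each $\tau$. $\square$

For $\mathcal G^\dagger u=\langle e,u\rangle_Qv_0$, with $v_0$ a unit vector in $\operatorname{ran}\chi$, we have $\mathcal E^*_{n,m}=R$. So the factor two of Theorem 3.3 becomes at least $1.3^n/24$ for Matérn kernels.

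Now let $\mathcal G^\dagger$ be the embedding $H^s(\Omega)\to H^t(\Omega)$, with $d_\Omega/2<t<s$. It meets all the regularity assumptions of [1]. For any sensors, the min–max principle gives a unit vector $e\in\ker\phi$ with $\|e\|_{H^{t'}}\ge cn^{-(s-t')/d_\Omega}$. If $m=m(n)$ is large enough, the lower bound of Theorem 3.6 in $H^{t'}$ tends to infinity with $n$. These training sets are quasi-uniform, so the kernel (1.1) converges on the same data.

## 4. Conclusions

Matching the exponent of the rational quadratic kernel to the number of sensors gives the method of [1] a maximum principle. This removes the smoothness, exact recovery and pointwise measurement assumptions from its convergence theorem, and yields the optimal factor two relative to any surrogate with the same encoder and decoder.

The results have limitations. Our constants and sample size thresholds are far too large to serve as practical tuning rules. The bounds for the polynomial drift are not uniform in $n$. The rate in Remark 3.5 misses the lower bound by a power of $\log\log N$, and we do not know whether this kernel can close the gap. Finally, Theorem 3.6 does not address Matérn kernels whose lengthscale or nugget is tuned with $N$.

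## Appendix A. A lattice sum

**Lemma A.1.** *For $\nu\ge1/2$, the sums in the proof of Theorem 3.6 satisfy $Z_-/Z_+\ge0.94^n/12$. In particular, $2^{n/2}Z_-/Z_+\ge1.3^n/12$.*

*Proof.* Put $a_\pm(t)=\sqrt t\sum_{j\in\mathbb Z}(\pm1)^je^{-t(4j+1)^2}$. The Gamma integral for $|j|^{-n-2\nu}$ gives
$$Z_\pm=\frac{2^n}{\Gamma(\nu+n/2)}\int_0^\infty t^{\nu-1}a_\pm(t)^n\,dt.$$
Jacobi's triple product and Poisson summation give, respectively,
$$a_-(t)=\sqrt t\,e^{-t}\prod_{j\ge1}(1-e^{-32jt})(1-e^{-(32j-8)t})(1-e^{-(32j-24)t})>0,$$
$$a_+(t)=\frac{\sqrt\pi}4\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2/(4t)}\le\frac{\sqrt\pi}4.$$

For $t\ge1/2$, the terms with $j\ne0$ in the sums defining $a_\pm$ have total modulus less than $0.02\,e^{-t}$. Hence $a_-\ge0.96\,a_+$ on $[1/2,\infty)$. On $[0.5,0.6]$ we also have
$$a_-\ge0.98\sqrt{0.6}\,e^{-0.6}\ge0.94\,\frac{\sqrt\pi}4.$$
Since $1.2^\nu-1\ge1/11$, we have $\int_0^{0.5}t^{\nu-1}dt\le11\int_{0.5}^{0.6}t^{\nu-1}dt$. Splitting the integral for $Z_+$ at $1/2$ now gives
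$$Z_+\le(11\cdot0.94^{-n}+0.96^{-n})Z_-\le12\cdot0.94^{-n}Z_-.\qquad\square$$
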